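\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\uf}{\underline f}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{A Grid-Free Proof of the Regret Bounds\\ for Wasserstein Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline policy learning selects a treatment rule from logged data.
\citet{huang} bounded the regret of Inverse Probability Weighting (IPW) and
Doubly Robust (DR) learners when each outcome is a probability measure on
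$\mathbb R$ and welfare is a Lipschitz function of a Wasserstein barycenter.
In this paper, we derive both bounds from one short deviation lemma. The
quantile level is integrated out by Jensen's inequality, so it is never
discretized. The fitted DR score is concentrated directly, so no oracle score
is introduced. Our inequalities imply the original ones with their explicit
constants, contain no grid terms, and require no smoothness of the quantile
curves. The bounded differences inequality is the only concentration result we
quote. We also give a short proof of the accompanying minimax lower bound.
\end{abstract}

\noindent\textbf{Keywords:} Policy learning, distributional outcome, regret
bound, Natarajan dimension

\section{Introduction}

Offline policy learning uses observational records to decide which treatment
each individual should receive. A standard method estimates the welfare of
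every rule in a class $\Pi$ and returns the best one. For scalar outcomes, its
regret is controlled by the sample size $N$ and a combinatorial dimension of
$\Pi$ \citep{kt18,athey}.

An outcome can, however, be an entire distribution. \citet{huang} score a
policy by a utility of the Wasserstein barycenter of the outcomes it induces.
They obtain regret $\widetilde{\mathcal O}(\sqrt{V/N})$, where $V$ is the
Natarajan dimension of $\Pi$, for an IPW learner (their Theorem~10) and, up to
nuisance errors, for a cross-fitted DR learner (their Theorem~11). They also
give a lower bound of order $\sqrt{V/N}$ (their Theorem~12). Most of the work
in their upper bounds has two sources:
\begin{itemize}
\item The quantile grid: errors are bounded uniformly in the quantile level
$t\in[0,1]$. This takes a grid, a union bound over it, and Lipschitz estimates
between grid points.
\item The oracle decomposition: the DR error is expanded around the score with
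the true nuisance functions. This produces three empirical processes, and each
needs its own concentration and grid argument.
\end{itemize}

In this paper, we remove both steps. Regret depends only on the $L_2$ error of
a quantile curve, and the hyperbolic cosine of an $L_2$ norm is at most the
integral of the pointwise hyperbolic cosine. A calculation at one fixed $t$ is
therefore enough. Moreover, once the training folds are fixed, the fitted DR
score is a bounded function like any other, and the lemma that handles IPW
applies to it unchanged.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup}
sets up the model. Sections~\ref{sec:main} and~\ref{sec:lower} state the upper
and lower bounds and compare them with the originals. The appendices complete
all proofs.

\paragraph{Contributions.}
The model, the estimators and the rates are due to \citet{huang}. We add the
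following.
\begin{itemize}
\item We prove both upper bounds from a single lemma, without using any result
of their paper.
\item We drop the Lipschitz conditions on the true and fitted quantile curves,
along with every term involving the grid. No constant gets larger.
\item We bypass two steps of the original proofs that do not hold as written
(Remark~\ref{rem:gaps}), and so confirm the theorems as they were stated.
\item We prove the lower bound from an exact regret formula and the
Cauchy--Schwarz inequality.
\end{itemize}

\section{Related Works}\label{sec:related}

\paragraph{Policy learning in causal inference.}
\citet{kt18} and \citet{athey} analyze welfare maximization with IPW and DR
scores. We use the familiar product formula for the bias of a DR score
\citep{dudik} and the conditioning argument behind cross-fitting \citep{dml}.
Our lower bound adapts the hypercube of \citet{huang}, which follows the method
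of \citet{assouad}. Comparing each instance with a neutral one is a standard
device in bandit lower bounds \citep{auer}.

\paragraph{Distributional objectives and outcomes.}
\citet{lin} estimate causal effects on distribution-valued outcomes through
mean quantile curves. For scalar outcomes and rank-dependent welfare,
\citet{kt21} integrate a pointwise maximal inequality over outcome levels. This
is the closest precedent we know for our treatment of $t$. The DR proof of
\citet{huang} also starts from an integral over $t$, but then bounds the
integrand by its supremum. \citet{wan} study Natarajan classes with risk
functionals of a scalar reward that are Lipschitz in the supremum norm on
distribution functions. Uniformity in the outcome level is the natural target
there, whereas a Wasserstein-Lipschitz utility does not call for it.

\paragraph{Concentration and counting.}
Our tools are classical. The combination of symmetrization and bounded
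differences appears in \citet{bm}, as does the factor of two gained by writing
an indicator in terms of a sign. Our maximal inequality follows the finite
class argument of \citet{massart}. The hyperbolic cosine of a norm is the
potential function of \citet{pinelis}; see \citet{park} for Hilbert-valued
empirical processes. Since our curves are bounded pointwise, Jensen's
inequality can replace Pinelis's martingale argument. The counting bound goes
back to \citet{natarajan} and \citet{hl}, and we include its proof.

\section{Policy Learning with Distributional Outcomes}\label{sec:setup}

\subsection{Notation and Assumptions}
Let $\mathcal X$ be a context space and $\mathcal A$ a set of $d$ actions. Each
action $a$ has a potential outcome $\mathcal Y[a]$, a random element of the
space $\mathcal P_2(\mathbb R)$ of probability measures with finite second
moment. Write $Q[a]=\mathcal Y[a]^{-1}$ for its quantile function. The data are
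$N$ independent copies of $Z=(X,A,Q)$, where $Q$ is the quantile function of
the observed outcome. The propensity is $f_0(a|x)=\PP(A=a\mid X=x)$.

A \emph{curve} is a real function on $[0,1]$. For a curve $g$, we write $\|g\|$
for its $L_2$ norm, and $|g|\le b$ means $|g(t)|\le b$ for every $t$. The
operators $\PP$ and $\PP_n$ denote expectation over $Z$ and the average over
$n$ observations, taken pointwise in $t$.

\begin{assumption}[Consistency and unconfoundedness]\label{as:id}
$Q=Q[A]$, and each $Q[a]$ is independent of $A$ given $X$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$f_0(a|x)\ge\uf>0$ for all $a$ and $x$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
$|Q[a]|\le M$ almost surely, for each $a$.
\end{assumption}

We discard null sets on which these conditions fail. We also keep the usual
conventions, implicit in \citet{huang}: functions are jointly measurable, the
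maximizers below exist, and suprema over $\Pi$ are measurable.

\subsection{The Wasserstein Barycenter Objective}
The map $\nu\mapsto\nu^{-1}$ is an isometry from
$(\mathcal P_2(\mathbb R),\mathcal W_2)$ onto the closed convex cone
$\mathcal Q$ of nondecreasing functions in $L_2([0,1])$
\citep[Chapter~2]{santambrogio}. Let $\Pi$ be a class of policies
$\pi:\mathcal X\to\mathcal A$. The barycenter $\mu(\pi)$ is the minimizer of
$\nu\mapsto\E\,\mathcal W_2^2(\nu,\mathcal Y[\pi(X)])$. The following known
description is verified in Appendix~\ref{app:bary}.

\begin{proposition}\label{prop:bary}
Under Assumption~\ref{as:bounded}, there is exactly one minimizer, and its
quantile function is $q_\pi:=\E\,Q[\pi(X)]$.
\end{proposition}

\begin{assumption}[Lipschitz utility]\label{as:utility}
The utility $U:\mathcal P_2(\mathbb R)\to\mathbb R$ is $L_U$-Lipschitz for
$\mathcal W_2$.
\end{assumption}

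Fix a maximizer $\pi^\star$ of $U(\mu(\pi))$ over $\Pi$. The regret of $\pi$ is
$\mathcal R(\pi):=U(\mu(\pi^\star))-U(\mu(\pi))$.

\subsection{Policy-class Complexity}

\begin{definition}[Natarajan dimension]
A class of $\mathcal A$-valued functions \emph{shatters} $x_1,\dots,x_r$ if its
set of value vectors on these points contains a product
$\{a_1,b_1\}\times\dots\times\{a_r,b_r\}$ with $a_i\ne b_i$ for all $i$. Its
Natarajan dimension is the largest such $r$.
\end{definition}

Throughout, $\Pi$ has finite dimension $V\ge1$, which forces $d\ge2$. Both
upper bounds are expressed through
\[
\rho_n(\gamma):=\sqrt{\frac{2V\log(e\,n\,d)}{n}}
+\sqrt{\frac{2\log(1/\gamma)}{n}} .
\]

\section{Main Results}\label{sec:main}

\paragraph{Identification.}
Let $m_0(a,x):=\E[Q\mid A=a,X=x]$. Assumptions~\ref{as:id}--\ref{as:bounded}
give $|m_0|\le M$ and $q_\pi=\E\,m_0(\pi(X),X)$. For a fixed propensity model
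$f\ge\uf$ and a fixed bounded outcome model $m$, define the score
\[
\Gamma_\pi^{f,m}(Z):=m(\pi(X),X)
+\frac{\ind{A=\pi(X)}}{f(A|X)}\big(Q-m(A,X)\big).
\]
Its conditional mean given $X$ is $m+(f_0/f)(m_0-m)$, where every function is
evaluated at action $\pi(X)$ and context $X$. With the same arguments
understood,
\begin{equation}\label{eq:bias}
\PP\,\Gamma_\pi^{f,m}-q_\pi=\E\left[\frac{(f-f_0)(m-m_0)}{f}\right].
\end{equation}

\paragraph{Integrating out the quantile level.}
The function $u\mapsto\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is convex on
$[0,\infty)$. Jensen's inequality, applied to $u=g(t)^2$, gives for every
bounded curve $g$
\begin{equation}\label{eq:cosh}
\cosh\|g\|\le\int_0^1\cosh g(t)\,dt .
\end{equation}
This inequality takes the place of the grid.

\paragraph{Monotone projection.}
Given raw estimates $\hat q_\pi$, let $\hat\mu(\pi)$ be the measure whose
quantile function is the $L_2$ projection of $\hat q_\pi$ onto $\mathcal Q$.
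The \emph{learned policy} $\hat\pi$ maximizes $U(\hat\mu(\pi))$ over $\Pi$.
Projection onto a closed convex set is nonexpansive, and it fixes $q_\pi$.
Hence $|U(\hat\mu(\pi))-U(\mu(\pi))|\le L_U\|\hat q_\pi-q_\pi\|$ for every
$\pi$. Using this at $\pi^\star$ and $\hat\pi$, together with
$U(\hat\mu(\pi^\star))\le U(\hat\mu(\hat\pi))$, we get
\begin{equation}\label{eq:regret}
\mathcal R(\hat\pi)\le L_U\Big(\|\hat q_{\pi^\star}-q_{\pi^\star}\|
+\sup_{\pi\in\Pi}\|\hat q_\pi-q_\pi\|\Big).
\end{equation}
The same holds for any other monotonization that does not increase the $L_2$
error.

\subsection{Regret Upper Bound for the IPW Learner}
Let $\hat\pi^{\mathrm{IPW}}$ be the policy learned from
\[
\hat q_\pi^{\mathrm{IPW}}:=\PP_N\Gamma_\pi^{f_0,0}
=\PP_N\left[\frac{\ind{A=\pi(X)}\,Q}{f_0(A|X)}\right].
\]

\begin{theorem}\label{thm:ipw}
Let Assumptions~\ref{as:id}--\ref{as:bounded} and~\ref{as:utility} hold, and
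let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\mathcal R(\hat\pi^{\mathrm{IPW}})\le\frac{2L_UM}{\uf}\,\rho_N(\delta).
\]
\end{theorem}

\paragraph{Proof sketch.}
After symmetrization, only finitely many labelings of the sample matter.
Inequality~\eqref{eq:cosh} bounds the contribution of each by a scalar
computation. This controls the mean of the right side of~\eqref{eq:regret}, and
bounded differences controls its upper tail. Appendix~\ref{app:ipw} gives the
full proof.

\paragraph{Interpretation.}
Theorem~10 of \citet{huang} assumes in addition that the quantile curves are
$\mathcal U$-Lipschitz and that $N\ge V$. For a grid of mesh
$\eta=1/\mathcal J$, it gives with probability $1-\delta$ the bound
\[
\frac{2L_UM}{\uf}\,\rho_N\!\left(\frac{\delta}{2(\mathcal J+1)}\right)
+\frac{4L_U\,\mathcal U\eta}{\uf}.
\]
Since $\rho_N$ is decreasing, Theorem~\ref{thm:ipw} implies this for every
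$\mathcal J$.

\subsection{Regret Upper Bound for the DR Learner}
Split the sample, independently of the data, into $L$ folds of size $n=N/L$.
For each fold $\ell$, fit $\hat f^\ell\ge\uf$ and $\hat m^\ell$ on the other
folds, and let $\PP_{n,\ell}$ be the average over fold $\ell$. Let
$\hat\pi^{\mathrm{DR}}$ be the policy learned from
\[
\hat q_\pi^{\mathrm{DR}}:=\frac1L\sum_{\ell=1}^L
\PP_{n,\ell}\,\Gamma_\pi^{\hat f^\ell,\hat m^\ell}.
\]

\begin{theorem}\label{thm:dr}
Let Assumptions~\ref{as:id}--\ref{as:bounded} and~\ref{as:utility} hold, and
let $\delta\in(0,1)$. Let $r_f,r_m\ge0$ be numbers such that, for every $\ell$,
each of the inequalities
\begin{equation}\label{eq:nuisance}
\sup_{a,x}|\hat f^\ell(a|x)-f_0(a|x)|\le r_f,\qquad
\sup_{a,x,t}|\hat m^\ell(a,x)(t)-m_0(a,x)(t)|\le r_m
\end{equation}
fails with probability at most $\delta/(3L)$. Then, with probability at least
$1-\delta$,
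\[
\mathcal R(\hat\pi^{\mathrm{DR}})\le
4L_U\Big(1+\frac1{\uf}\Big)(M+r_m)\,\rho_{N/L}\Big(\frac{\delta}{3L}\Big)
+\frac{2L_U\,r_fr_m}{\uf}.
\]
\end{theorem}

\paragraph{Proof sketch.}
Fix a fold and condition on its training data. The lemma used for IPW bounds
the deviation of the fitted score from its own mean, and~\eqref{eq:bias} puts
that mean within $r_fr_m/\uf$ of $q_\pi$. Appendix~\ref{app:dr} gives the full
proof.

\paragraph{Interpretation.}
Theorem~11 of \citet{huang} takes $r_f$ and $r_m$ at the same level
$\delta/(3L)$, and adds Lipschitz conditions on the true and fitted curves.
With $\mathcal V_N:=\rho_{N/L}(\delta/(8\mathcal JL))$, it gives with
probability $1-4\delta$ the bound
\begin{align*}
&4L_U\Big[\Big(1+\frac2{\uf}\Big)M+\Big(1+\frac1{\uf}\Big)r_m\Big]\mathcal V_N
+\frac{10L_U\,r_fr_m}{\uf^2}\\
&\qquad+\frac{4L_U\,r_f(2M+r_m)}{\uf^2}\,\mathcal V_N
+2L_U\,\mathcal U\Big(4+\frac6{\uf}+\frac{4r_f}{\uf^2}\Big)\eta .
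\end{align*}
Since $\rho_{N/L}(\delta/(3L))\le\mathcal V_N$ and $\uf\le1$, the bound in
Theorem~\ref{thm:dr} is at most the first line alone. It is also at most
$C(\mathcal V_N+r_m\mathcal V_N+r_fr_m)$ with $C=4L_U(1+1/\uf)\max\{M,1\}$,
which gives the second form of their theorem. In particular, the rate
$\widetilde{\mathcal O}(\sqrt{V/N})$ holds whenever $r_m=\mathcal O(1)$ and
$r_fr_m=\mathcal O(N^{-1/2})$.

\begin{remark}\label{rem:gaps}
Two steps in Appendix~B of \citet{huang}, both reused in their Appendix~C, need
repair.

First, the union bound over labelings is taken conditionally on the contexts.
Under that conditioning the summands have means $m_0(\pi(X_i),X_i)$, so
Hoeffding's inequality does not center their average at $q_\pi$.
Symmetrization resolves this.

Second, the number of labelings of $n$ points is bounded there by
$(e\,n\,d)^V$, which can fail. On two contexts, a class of dimension one is a
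bipartite graph without four-cycles \citep[see][Example~2]{hanneke}. The
point--line incidences of the projective plane of order five give $d=31$,
$V=1$ and $186>2e\cdot31$ labelings. The valid count in Lemma~\ref{lem:count}
has $d^2$ in place of $d$. We still recover the stated constants because only
one term of~\eqref{eq:regret} carries a supremum, and because we center the
indicator $\ind{A=\pi(X)}$ at $1/2$.
\end{remark}

\section{Minimax Lower Bound}\label{sec:lower}
Fix $\alpha\in(0,1]$ and take the utility
$U_\alpha(\nu):=\int_0^\alpha\nu^{-1}(t)\,dt$, which is
$\sqrt\alpha$-Lipschitz. Let $q_-\le q_+$ be quantile curves bounded by $M$,
and put $\Delta_Q:=\int_0^\alpha(q_+-q_-)\,dt$. Let $\mathcal P(q_-,q_+)$
consist of the laws that satisfy Assumptions~\ref{as:id}--\ref{as:bounded} and
have $Q[a]\in\{q_-,q_+\}$ for all $a$.

\begin{theorem}\label{thm:lower}
Let $0<\uf\le1/d$. Every rule that maps $N$ observations to a policy $\hat\pi$
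satisfies
\[
\sup_{\PP\in\mathcal P(q_-,q_+)}\E\,\mathcal R(\hat\pi)\ \ge\
\frac{\Delta_Q}{20}\min\left\{1,\sqrt{\frac{V}{\uf N}}\right\}.
\]
\end{theorem}

\paragraph{Proof sketch.}
At each shattered context, a hidden sign decides whether one rarely logged
action is slightly better or slightly worse than the rest. Regret is
proportional to the number of signs guessed wrongly. Cauchy--Schwarz bounds the
correlation between each sign and its guess by $3/5$. Appendix~\ref{app:lower}
gives the full proof.

\paragraph{Interpretation.}
If $q_-$ and $q_+$ are $\mathcal U$-Lipschitz, so are all outcome curves in the
class. Theorem~\ref{thm:lower} is then Theorem~12 of \citet{huang}, with the
universal constant $c_0=1/20$.

\section{Conclusion}
The IPW and DR regret bounds for Wasserstein policy learning follow from one
deviation inequality in $L_2$. Uniform control over quantile levels is not
needed, and we do not prove it. As a result, the bounds hold for all uniformly
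bounded outcome distributions, including discrete ones whose quantile curves
jump. The upper and lower bounds still differ by logarithmic factors and in
their dependence on overlap, which is $\uf^{-1}$ in the former and
$\uf^{-1/2}$ in the latter.

\appendix

\section{Wasserstein barycenter representation}\label{app:bary}

\begin{proof}[Proof of Proposition~\ref{prop:bary}]
The curve $q_\pi$ is bounded and nondecreasing, so it lies in $\mathcal Q$. By
the isometry and the bias--variance identity,
\[
\E\,\mathcal W_2^2(\nu,\mathcal Y[\pi(X)])
=\E\,\|Q[\pi(X)]-q_\pi\|^2+\|q_\pi-\nu^{-1}\|^2 .
\]
This is smallest exactly when $\nu^{-1}=q_\pi$ in $L_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ipw}}\label{app:ipw}

We quote the bounded differences inequality \citep{mcdiarmid}: if $F$ is a
function of $n$ independent variables and changes by at most $D$ when any one
of them is replaced, then
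\begin{equation}\label{eq:mcd}
F\le\E F+D\sqrt{\tfrac n2\log(1/\gamma)}
\qquad\text{with probability at least }1-\gamma .
\end{equation}
The first lemma below is the classical count of labelings. The second is the
deviation bound used for both learners.

\begin{lemma}[\citealp{natarajan,hl}]\label{lem:count}
For any $x_1,\dots,x_n$, the set $\{(\pi(x_1),\dots,\pi(x_n)):\pi\in\Pi\}$ has
at most $\big(1+n\binom d2\big)^V$ elements.
\end{lemma}

\begin{proof}
Viewed as a class of functions of the index, this set has dimension at most
$V$, since indices with equal contexts cannot be shattered together. Put
$k=\binom d2$. We show by induction on $n$, for all $V\ge0$, that every
$H\subseteq\mathcal A^n$ of dimension at most $V$ has $|H|\le(1+nk)^V$.

If $n=0$ or $V=0$, then $|H|\le1$. Otherwise, let $H'$ be the set of prefixes
of length $n-1$ of members of $H$. For each pair $\{a,b\}$ of distinct actions,
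let $H_{ab}$ be the set of prefixes that extend within $H$ by both $a$ and $b$.
A prefix with $j$ extensions lies in $\binom j2\ge j-1$ of these sets. The
dimension of $H'$ is at most $V$. That of $H_{ab}$ is at most $V-1$, because
adding the last coordinate to a set shattered by $H_{ab}$ gives a set shattered
by $H$. Therefore
\[
|H|\le|H'|+\sum_{\{a,b\}}|H_{ab}|
\le(1+(n-1)k)^V+k(1+(n-1)k)^{V-1}\le(1+nk)^V.\qedhere
\]
\end{proof}

\begin{lemma}[Deviation bound]\label{lem:dev}
Let $\Gamma_\pi(Z)=c(Z)+h(Z,\pi(X))$, where $c(z)$ and $h(z,a)$ are curves with
$|c|\le b$ and $|h|\le b$. For $n$ independent copies $Z_1,\dots,Z_n$ of $Z$
and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
F:=\|(\PP_n-\PP)\Gamma_{\pi^\star}\|
+\sup_{\pi\in\Pi}\|(\PP_n-\PP)\Gamma_\pi\|\le4b\,\rho_n(\gamma).
\]
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Write $h_\pi(Z)=h(Z,\pi(X))$ and
$S_\pi=\sum_i\sigma_ih_\pi(Z_i)$, where the $\sigma_i$ are independent uniform
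signs. Given the sample, Lemma~\ref{lem:count} provides a set $\Pi_0$ of at
most $K:=(1+n\binom d2)^V$ policies that realizes all labelings. For
$\lambda>0$, Jensen's inequality, then~\eqref{eq:cosh}, then
$\cosh u\le e^{u^2/2}$ give
\begin{align*}
\tfrac12\exp\Big(\lambda\,\E_\sigma\sup_\pi\|S_\pi\|\Big)
&\le\sum_{\pi\in\Pi_0}\E_\sigma\cosh\|\lambda S_\pi\|
\le\sum_{\pi\in\Pi_0}\int_0^1\E_\sigma\cosh\big(\lambda S_\pi(t)\big)\,dt\\
&=\sum_{\pi\in\Pi_0}\int_0^1\prod_{i=1}^n
\cosh\big(\lambda h_\pi(Z_i)(t)\big)\,dt\le Ke^{n\lambda^2/2}.
\end{align*}
Put $\kappa=\sqrt{2\log(2K)}$ and choose $\lambda=\kappa/\sqrt n$ to get
$\E_\sigma\sup_\pi\|S_\pi\|\le\kappa\sqrt n$.

Now symmetrize. Let $Z_1',\dots,Z_n'$ be an independent second sample.
Exchanging $Z_i$ and $Z_i'$ preserves the joint law, so Jensen's inequality and
the triangle inequality give
\[
\E\sup_\pi\|(\PP_n-\PP)h_\pi\|
\le\frac1n\,\E\sup_\pi\Big\|\sum_i\sigma_i\big(h_\pi(Z_i)-h_\pi(Z_i')\big)\Big\|
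\le\frac{2\kappa}{\sqrt n}.
\]
The remaining contributions to $F$ are $\|(\PP_n-\PP)g\|$ with $g=c$ (twice)
and $g=h_{\pi^\star}$ (once). Each has second moment
$n^{-1}\int_0^1\operatorname{Var}\big(g(Z)(t)\big)\,dt\le1/n$, so
$\sqrt n\,\E F\le3+2\kappa$. Since $2+nd(d-1)\le(nd)^2$ and $V\ge1$, we have
$2K\le(nd)^{2V}$, and thus $4+\kappa^2\le4V\log(e\,n\,d)$. Consequently
\[
\sqrt n\,\E F\le2(2+\kappa)\le2\sqrt{2(4+\kappa^2)}
\le4\sqrt{2V\log(e\,n\,d)} .
\]
Finally, $|\Gamma_\pi|\le2$, so replacing one observation changes each of the
two terms of $F$ by at most $4/n$. Inequality~\eqref{eq:mcd} with $D=8/n$ adds
$4\sqrt{2\log(1/\gamma)/n}$ to $\E F$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ipw}]
The IPW score has the form required by Lemma~\ref{lem:dev}, with
\[
c(Z)=\frac{Q}{2f_0(A|X)},\qquad
h(Z,a)=\big(2\cdot\ind{A=a}-1\big)\,c(Z),\qquad b=\frac{M}{2\uf}.
\]
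Its mean is $q_\pi$ by~\eqref{eq:bias}. Hence~\eqref{eq:regret} gives
$\mathcal R(\hat\pi^{\mathrm{IPW}})\le L_UF\le4L_Ub\,\rho_N(\delta)$ with
probability at least $1-\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

\begin{proof}
Fix $\ell$, and condition on the partition and on the fitted functions
$\hat f^\ell,\hat m^\ell$. The observations in fold $\ell$ remain independent
copies of $Z$. If~\eqref{eq:nuisance} holds, then $|\hat m^\ell|\le M+r_m$, and
the fitted score has the form required by Lemma~\ref{lem:dev}, with
\[
c(Z)=\frac{Q-\hat m^\ell(A,X)}{2\hat f^\ell(A|X)},\qquad
h(Z,a)=\hat m^\ell(a,X)+\big(2\cdot\ind{A=a}-1\big)\,c(Z).
\]
Here $|c|\le(M+r_m)/\uf$, so we may take $b=(1+1/\uf)(M+r_m)$.
By~\eqref{eq:bias}, the mean of the score is within $r_fr_m/\uf$ of $q_\pi$ for
every $\pi$. The errors
$e_\pi^\ell:=\PP_{n,\ell}\Gamma_\pi^{\hat f^\ell,\hat m^\ell}-q_\pi$ therefore
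satisfy
\begin{equation}\label{eq:fold}
\|e^\ell_{\pi^\star}\|+\sup_{\pi\in\Pi}\|e^\ell_\pi\|
\le4b\,\rho_n\Big(\frac\delta{3L}\Big)+\frac{2r_fr_m}{\uf},
\end{equation}
except with conditional probability at most $\delta/(3L)$.

Adding the probability that~\eqref{eq:nuisance} fails, we see
that~\eqref{eq:fold} fails with probability at most $\delta/L$. By a union
bound, it holds for all folds with probability at least $1-\delta$. Since
$\hat q_\pi^{\mathrm{DR}}-q_\pi=L^{-1}\sum_\ell e_\pi^\ell$, the triangle
inequality and~\eqref{eq:regret} finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
If $\Delta_Q=0$, every policy has zero regret and the claim holds. Assume
$\Delta_Q>0$, and put $\varepsilon=\frac12\min\{1,\sqrt{V/(\uf N)}\}$. Let
$\Pi$ shatter $x_1,\dots,x_V$ with action pairs $\{a_i,b_i\}$.

For $v\in\{-1,0,1\}^V$, define $\PP_v\in\mathcal P(q_-,q_+)$ as follows. The
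context is uniform on $x_1,\dots,x_V$. At $x_i$, action $a_i$ is logged with
probability $1-(d-1)\uf\ge\uf$, and every other action with probability $\uf$.
At all other contexts the propensity is uniform. Given $X=x_i$, the potential
outcomes are independent of each other and of $A$, and
\[
Q[a]=q_+\ \text{ with probability }\
\tfrac12\big(1+\varepsilon v_i\ind{a=b_i}\big),
\qquad Q[a]=q_-\ \text{ otherwise.}
\]

Let $s_i(\pi)=2\cdot\ind{\pi(x_i)=b_i}-1$. By Proposition~\ref{prop:bary},
$U_\alpha(\mu(\pi))$ equals
$\frac{\varepsilon\Delta_Q}{4V}\sum_iv_is_i(\pi)$ plus a term that does not
depend on $\pi$. For $v\in\{\pm1\}^V$, shattering provides a policy in $\Pi$
with $s_i=v_i$ for all $i$. Under $\PP_v$, therefore,
\begin{equation}\label{eq:exact}
\mathcal R(\hat\pi)=\frac{\varepsilon\Delta_Q}{4V}
\sum_{i=1}^V\big(1-v_is_i(\hat\pi)\big).
\end{equation}

Fix $i$, and let $v^0$ be $v$ with its $i$th entry set to zero. The likelihood
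ratio of the data under $\PP_v$ relative to $\PP_{v^0}$ is
\[
\Lambda=\prod_{j=1}^N\big(1+\varepsilon v_i\,\xi(Z_j)\big),\qquad
\xi(Z)=\ind{X=x_i,\,A=b_i}\big(2\cdot\ind{Q=q_+}-1\big).
\]
Under $\PP_{v^0}$, the variable $\xi$ has mean zero and variance $\uf/V$. Hence
\[
\E_{v^0}(\Lambda-1)^2=(1+\varepsilon^2\uf/V)^N-1\le e^{1/4}-1<(3/5)^2,
\]
and Cauchy--Schwarz gives
$v_i\,\E_v\,s_i(\hat\pi)\le v_i\,\E_{v^0}\,s_i(\hat\pi)+3/5$.

Average over $v\in\{\pm1\}^V$. The first term on the right averages to zero,
because $v^0$ does not depend on $v_i$. By~\eqref{eq:exact}, the average of
$\E_v\,\mathcal R(\hat\pi)$ is at least
$\frac{\varepsilon\Delta_Q}{4}\cdot\frac25=\varepsilon\Delta_Q/10$, which is
the claimed bound.
\end{proof}

\end{document}
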